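# Two Spaces Suffice: Label-Free Depth Selection on Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic model of cross-space active learning, an oracle hides i.i.d. features by running graph convolution backwards for an unknown number of rounds. This paper asks how much of that concealment can be undone without labels. The hidden depth itself can be statistically invisible. Nevertheless, on every large enough graph and for every feature distribution, the unlabeled input reduces the $T$ possible depths to *two*, one of which has almost the same linear classifiers as the hidden space. No moment, density, sparsity, or condition-number assumption is needed. As a consequence, $T$ disappears from the budget label complexity of halfspaces. The number two is optimal, and the dependence on $T$ cannot be removed for arbitrary hypothesis classes.

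## 1. Introduction

In cross-space active learning (Tao et al., 2022), each of the $n$ vertices of a graph has one hidden label and $T$ feature vectors, one for each depth of a graph convolutional network (GCN). A learner pays for labels and seeks the best classifier over all $T$ instance spaces. This paper studies how far the choice of space can be settled before any label is bought.

Tao et al. proposed a stochastic model to explain why convolution helps. An oracle draws i.i.d. features in $\mathbb R^d$, places them at a secret depth $k$, and releases only the result of reversing the convolution. Their algorithm for this model divides its budget evenly among the depths. With $k$ as the best depth, its label complexity is

$$\lambda\cdot T\cdot\theta_k(\nu^*+\epsilon)\cdot(1+\nu^*/\epsilon)^2\cdot\operatorname{polylog}(T/(\delta\epsilon)). \tag{1}$$

Here $\lambda$ is the VC dimension, $\nu^*$ the optimal error, $\theta_k$ the disagreement coefficient at depth $k$, $\epsilon$ the excess error, and $\delta$ the failure probability.

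Can the oracle really hide the features? At depth $k$ they are i.i.d., so one might look for the depth that appears i.i.d. However, the learner sees a single matrix. The distribution may have atoms or arbitrarily heavy tails, and a power of the convolution matrix may be dense and badly conditioned. There are even graphs on which the oracle can make the released matrix *independent of $k$*.

We show that the oracle can hide the depth but, as far as linear classifiers are concerned, only one bit of it matters. Our results are as follows.

- *Two spaces suffice* (Theorem 5.4). A label-free algorithm selects at most one odd and one even depth. In one of them, the halfspaces induce nearly the same labelings as at depth $k$. For fixed $d$, it is enough that $n$ be polynomially large in $T$ and the accuracy parameters. This threshold depends on neither the graph nor the distribution.
- *The factor $T$ disappears* (Theorem 5.7). For halfspaces, under a similar condition on $n$, (1) improves to
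$$\lambda\cdot\theta_k(\nu^*+\epsilon)\cdot(1+\nu^*/\epsilon)^2\cdot\operatorname{polylog}(1/(\delta\epsilon)). \tag{2}$$
This is the standard bound for a learner who is told $k$.
- *Both statements have limits* (Theorems 6.2 and 6.3). One space does not suffice, even for Gaussian features on the line. For a suitable nonlinear class with a single hypothesis, $\Omega(T/\log n)$ labels are necessary.

The main tool is a test between two spaces related by a positive definite matrix. Exchanging the features of some vertex pairs in either space is a reflection. Positive definiteness prevents the two reflections from composing to a rotation. We deduce that, along any orbit they generate, the two spaces disagree about the orientation of those pairs only a bounded number of times. Two spaces that both look exchangeable must therefore agree about almost all orientations.

## 2. Stochastic Learning with a Hidden Depth

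**Problem.** Let $G$ be an undirected graph on $V=[n]$ with a self-loop at every vertex. Let $A$ and $D$ be its adjacency and degree matrices, and suppose that $S:=D^{-1/2}AD^{-1/2}$ is invertible. We assume $n\ge 2d+2$.

The oracle chooses $k\in[T]$ and an arbitrary distribution $\mathcal D$ over $\mathbb R^d\times\{-1,1\}$. It draws $(Z_u,Y_u)\sim\mathcal D$ independently for each $u\in V$, forms the $n\times d$ matrix $Z$ with rows $Z_u$, and releases $G$, $T$, and $X:=S^{-(k-1)}Z$. The features at depth $t$ are

$$X^{(t)}:=S^{t-1}X=S^{t-k}Z.$$

This is the model of Tao et al. (2022, Section 7) with one cluster, which is the case they analyze. (They take $k\ge2$; allowing $k=1$ only shifts indices.) The learner knows neither $k$ nor $\mathcal D$, and may request any label $Y_u$ at unit cost.

**Hypotheses.** Except in Theorem 6.3, $\mathbb H$ is the class of halfspaces: $h(x)=1$ if $\langle w,x\rangle\ge b$ and $h(x)=-1$ otherwise, with $w=0$ allowed. Thus $\lambda=d+1$. Let $\mathbb G_t$ be the set of labelings $u\mapsto h(X^{(t)}_u)$ with $h\in\mathbb H$.

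Write $\operatorname{dist}(g,g')$ for the fraction of vertices on which two labelings differ, and define

$$\operatorname{er}(g):=\operatorname{dist}(g,Y),\qquad \nu_t:=\min_{g\in\mathbb G_t}\operatorname{er}(g),\qquad \nu^*:=\min_{t\in[T]}\nu_t.$$

The goal is a pair $(t,h)$ whose labeling has error at most $\nu^*+\epsilon$. A *budget* algorithm receives a bound $L$ on its cost. A *verifiable* algorithm receives $\epsilon$ and must decide when to stop.

**Definition 2.1.** Two classes of labelings are *$\eta$-close* if every member of either class is within distance $\eta$ of some member of the other.

## 3. Review of Tools

**Active Learning.** For a class $\mathbb G$ of labelings, let $\operatorname{DIS}(\mathbb G)$ be the set of vertices on which its members do not all agree. If $g^*\in\mathbb G$ has minimum error, the *disagreement coefficient* is

$$\theta_{\mathbb G}(r):=\max\Big\{1,\ \sup_{r'>r}\frac{|\operatorname{DIS}(\{g\in\mathbb G:\operatorname{dist}(g,g^*)\le r'\})|}{n\,r'}\Big\}.$$

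It is at most $|\mathbb G|$. We abbreviate $\theta_{\mathbb G_k}$ to $\theta_k$.

**Lemma 3.1** (Hanneke, 2014; see Tao et al., 2022, Lemmas 3.2 and 3.3). *Let $\mathbb G$ have VC dimension at most $\lambda$ and minimum error $\nu'$. There is a budget algorithm $\mathrm{ActLearn}(L,\delta,\mathbb G)$ that, with probability at least $1-\delta$, returns a member of error at most $\nu'+\epsilon$ whenever*
$$L\ge\lambda\,\theta_{\mathbb G}(\nu'+\epsilon)(1+\nu'/\epsilon)^2\operatorname{polylog}(1/(\delta\epsilon)).$$
*There is also a verifiable algorithm with this cost.*

**Lemma 3.2** (Haussler & Welzl, 1987; Haussler, 1995). *Consider a set family of VC dimension at most $\lambda$ on a finite probability space, and let $\beta\in(0,1)$.*

1. *With probability at least $1/2$, a sample of $O((\lambda/\beta)\log(2\lambda/\beta))$ independent points meets every member of measure greater than $\beta$.*
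2. *The family has a $\beta$-cover consisting of at most $e(\lambda+1)(2e/\beta)^\lambda$ of its members.*

**Signs of Polynomials.** The *average sensitivity* of a Boolean function on $\{-1,1\}^N$ is the expected number of coordinates whose flip changes its value at a uniform point.

**Lemma 3.3** (Kane, 2014, Theorem 2). *If $p$ has degree at most $d$ and $N>1$, the average sensitivity of $\mathbf 1[p>0]$ is at most $\sqrt N(\log N)^{O(d\log 2d)}2^{O(d^2\log 2d)}$.*

Let $\alpha$ be the largest probability that flipping a uniform coordinate of a uniform point changes $\mathbf 1[p>0]$, over all such $p$ and $N\in\{\lfloor n/2\rfloor,n\}$. Since $(\ln N)^a\le(6a)^aN^{1/6}$ for $a>0$,

$$\alpha\le(2d)^{O(d^2)}\,n^{-1/3}. \tag{3}$$

**Lemma 3.4** (Pólya & Szegő, 1976, Part Five, Problem 75). *Let $p_i$ be nonzero real polynomials and $a_i$ real numbers. Unless $\sum_ip_i(s)e^{a_is}$ vanishes identically, it has fewer than $\sum_i(1+\deg p_i)$ real zeros.*

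**Signs of Minors.** Throughout, $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. A vector $x$ *conforms* to $y$ if each nonzero $x_i$ has the sign of $y_i$.

Let $P$ be a matrix of rank $m\ge1$, and let $C$ index a basis of its columns. For a sequence $I$ of $m-1$ rows, define the vector $q^I$ by $q^I_i:=\det P[(i,I),C]$. It lies in the column space of $P$. By Cramer's rule, every nonzero vector of minimal support in that space is a multiple of some $q^I$. The conformal decomposition theorem therefore takes the following form.

**Lemma 3.5** (Rockafellar, 1969). *Every nonzero $y$ in the column space of $P$ is a positive combination of at most $m$ vectors $\pm q^I$, each conforming to $y$.*

## 4. Related Work

**Active Learning.** Balcan et al. (2010) showed that finding a good hypothesis can be cheaper than verifying it. Tao et al. (2022) studied this distinction across GCN depths, and (1) is the best bound we know of for their stochastic model. Hanneke (2025) removed the disagreement coefficient from the leading noise term of agnostic active learning. No general-purpose improvement of this kind can remove $T$, because arbitrary inputs need $\Omega(T)$ labels even without noise (Remark 6.4). Our reduction to two spaces uses no labels and can precede any such learner.

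**Blind Deconvolution and Spatial Autoregression.** Recovering a filter from the fact that its input is i.i.d. is a classical idea (Donoho, 1981). On general graphs, the closest literature estimates spatial autoregressions and matrix exponential models from one observation (Lee, 2004; LeSage & Pace, 2007; Debarsy et al., 2015). Its quasi-likelihood theory assumes more than four moments, bounds on the filter and its inverse, and an identification condition. Semiparametric estimators (Debarsy et al., 2024) rely on a regular error density. These works aim at the filter parameter, which in our setting may be impossible to estimate. We recover the set of classifiers instead.

Commenges (2003) studied transformations that preserve exchangeability of every input. Our problem concerns one unknown input distribution and one sample from it.

**Stability.** Our variance bounds use the exchangeable-pair method (see Chatterjee, 2007) and the stability argument of Devroye and Wagner (1979), with stability supplied by Lemma 3.3. A recent preprint (OpenAI, 2026) improves that lemma to $8d\sqrt N$; we do not need this. The weights in (5) below are the usual Følner averaging on the integers. To our knowledge, the reflection test and its use for selecting a space are new.

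## 5. Algorithms

### 5.1. A Test between Two Spaces

Fix $m\in[d]$, an $n\times m$ matrix $Z$, and a symmetric positive definite $n\times n$ matrix $M$. This subsection compares $Z$ with $MZ$.

A *frame* $f$ is a sequence of $m$ ordered pairs $(u_i,v_i)$ on $2m$ distinct vertices. Let $B_f$ be the $m\times n$ matrix with rows $(e_{u_i}-e_{v_i})^\top/\sqrt2$. Then $B_fB_f^\top=I$, and $R_f:=I-2B_f^\top B_f$ is the permutation matrix exchanging each $u_i$ with $v_i$. Define

$$\Delta(Z,W):=\Pr_f\big[\operatorname{sgn}\det(B_fZ)\ne\operatorname{sgn}\det(B_fW)\big],$$

where $f$ is uniform. For $m=1$, this is Kendall's distance between two rankings.

Given $f$, write $B=B_f$, $M_0=BMB^\top$, and $M_1=BM^{-1}B^\top$. Define $m\times m$ matrices $U_j$ for all $j\in\mathbb Z$ by

$$U_0=BZ,\qquad U_1=BMZ,\qquad U_{j-1}+U_{j+1}=2M_{j\bmod 2}\,U_j. \tag{4}$$

Let $c_j:=\mathbf 1[\operatorname{sgn}\det U_j\ne\operatorname{sgn}\det U_{j+1}]$, so that $\Delta(Z,MZ)=\mathbb E_f\,c_0$. As we will see, applying $R_f$ to $Z$ reverses the sequence about $U_0$, up to sign. By symmetry, applying it to $MZ$ reverses the sequence about $U_1$.

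**Lemma 5.1.** $\sum_{j\in\mathbb Z}c_j\le2^{m+1}$.

*Proof.* The matrix $M^{1/2}B^\top M_0^{-1}BM^{1/2}$ is an orthogonal projection. Hence $B^\top M_0^{-1}B\preceq M^{-1}$, and multiplying by $B$ and $B^\top$ gives $M_0^{-1}\preceq M_1$. Therefore

$$\Gamma:=(M_0^{1/2}M_1M_0^{1/2})^{1/2}\succeq I.$$

Put $W_j=M_0^{1/2}U_j$ for even $j$, and $W_j=\Gamma M_0^{-1/2}U_j$ for odd $j$. Both multipliers have positive determinant, so $\det W_j$ has the sign of $\det U_j$. By (4),

$$W_{j-1}+W_{j+1}=\begin{cases}2\Gamma M_0^{1/2}U_j=2\Gamma W_j,& j\text{ even},\\[2pt] 2M_0^{1/2}M_1M_0^{1/2}\,\Gamma^{-1}W_j=2\Gamma W_j,& j\text{ odd}.\end{cases}$$

Write $\Gamma=Q^\top\operatorname{diag}(\cosh\tau_1,\dots,\cosh\tau_m)Q$, where $\tau_i\ge0$ and $Q$ is orthogonal with determinant 1. Solving the recurrence, row $i$ of $QW_j$ equals $e^{\tau_ij}a_i+e^{-\tau_ij}b_i$ if $\tau_i>0$, and $a_i+jb_i$ if $\tau_i=0$. The vectors $a_i,b_i$ do not depend on $j$.

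Suppose that $m_0$ of the $\tau_i$ vanish. Expanding by rows gives $\det W_j=F(j)$, where $F(s)$ is a sum of $2^{m-m_0}$ real exponentials with polynomial coefficients of degree at most $m_0$. If $F\equiv0$, every $c_j$ is zero. Otherwise, by Lemma 3.4, $F$ has fewer than $2^{m-m_0}(m_0+1)\le2^m$ real zeros. If $c_j=1$, then $[j,j+1]$ contains a zero, and each zero lies in at most two such intervals. □

For an integer $K\ge1$, our test statistic is

$$\phi_f(M,Z):=\sum_{j=0}^{K-1}\frac{K-j}{2K}\,(c_j-c_{-j-1}),\qquad \Phi(M,Z):=\mathbb E_f\,\phi_f(M,Z). \tag{5}$$

Lemma 5.1 gives $|\phi_f|\le2^m$. The next lemma is deterministic: if the two spaces differ, the statistic is large for at least one of them.

**Lemma 5.2.** $\Delta(Z,MZ)\le\Phi(M,Z)+\Phi(M^{-1},MZ)+2^m/K$.

*Proof.* Replacing $(M,Z)$ by $(M^{-1},MZ)$ exchanges $M_0$ with $M_1$ and $U_0$ with $U_1$. It thus replaces $U_j$ by $U_{1-j}$, and $c_j$ by $c_{-j}$. Consequently,

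$$\begin{aligned}\phi_f(M,Z)+\phi_f(M^{-1},MZ)&=\sum_{j=0}^{K-1}\frac{K-j}{2K}\,(c_j-c_{j+1}+c_{-j}-c_{-j-1})\\&=c_0-\frac1{2K}\sum_{1\le|j|\le K}c_j.\end{aligned}$$

Apply Lemma 5.1 and average over $f$. □

In the other direction, a space with i.i.d. rows has a small statistic, whatever $M$ is.

**Lemma 5.3.** *If the rows of $Z$ are i.i.d., then $\mathbb E\,\Phi(M,Z)^2\le2m\,4^m(2K+1)\,\alpha$.*

*Proof.* We suppress $M$ from the notation. Replacing $Z$ by $R_fZ$ changes $U_0$ to $-U_0$, and $U_1$ to $U_1-2M_0U_0=-U_{-1}$. By (4), it changes every $U_j$ to $-U_{-j}$, and hence $c_j$ to $c_{-j-1}$. Thus

$$\phi_f(R_fZ)=-\phi_f(Z).$$

For any frames $f$ and $g$, the matrix $R_gZ$ has the law of $Z$. Therefore

$$\begin{aligned}\mathbb E[\phi_f(Z)\phi_g(Z)]&=\tfrac12\,\mathbb E\big[(\phi_f(Z)-\phi_f(R_gZ))\,\phi_g(Z)\big]\\&\le4^m\Pr[\phi_f(Z)\ne\phi_f(R_gZ)].\end{aligned} \tag{6}$$

For fixed $f$, the value $\phi_f(Z)$ is determined by the signs of the $2K+1$ polynomials $\det U_j$ with $|j|\le K$. Each has degree at most $m$ in the entries of $Z$, because $U_j$ is linear in $Z$. Let $p$ be one of them.

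We claim that a uniformly random transposition of rows changes $\operatorname{sgn}p(Z)$ with probability at most $2\alpha$. Draw a uniform matching of $N=\lfloor n/2\rfloor$ pairs and a uniform $\xi\in\{-1,1\}^N$. Form $Z^\xi$ by exchanging the rows of pair $i$ whenever $\xi_i=-1$. Conditional on the matching, $Z^\xi$ has the law of $Z$. Flipping a uniform coordinate of $\xi$ thus applies to $Z^\xi$ an independent uniform transposition. Conditional on both $Z$ and the matching, $p(Z^\xi)$ has degree at most $m$ in $\xi$. Applying the definition of $\alpha$ to $p$ and $-p$ proves the claim.

For uniform $g$, the matrix $R_g$ is a product of $m$ transpositions, each marginally uniform. Given $g$, every intermediate row permutation of $Z$ has the law of $Z$. Hence $R_g$ changes $\operatorname{sgn}p(Z)$ with probability at most $2m\alpha$. Take a union bound over the $2K+1$ polynomials, and average (6) over independent uniform $f$ and $g$. □

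### 5.2. A Label-Free Algorithm

Since $S$ is symmetric and invertible, $S^{t'-t}$ is positive definite whenever $t'-t$ is even. We can therefore compare any two depths of the same parity. Below, $X_C$ denotes the restriction of a matrix $X$ to the columns in $C$.

**Shortlist**$(\gamma)$

1. Set $K\leftarrow\lceil3\cdot2^d/\gamma\rceil$.
2. Say that $t\in[T]$ *survives* if $\Phi(S^{t'-t},X^{(t)}_C)\le\gamma/3$ for every nonempty $C\subseteq[d]$ and every $t'\in[T]$ with the parity of $t$.
3. Return the smallest odd survivor and the smallest even survivor, where they exist.

For fixed $d$, this takes polynomially many arithmetic operations in $n$, $T$, and $1/\gamma$.

**Theorem 5.4.** *There is an absolute constant $c$ with the following property. Let $\eta,\delta\in(0,1)$, and suppose that*

$$n\ge(T/\delta)^3\,(2d)^{cd^2}\,\eta^{-cd}. \tag{7}$$

*Choose $\gamma=\gamma(d,\eta)$ as in Proposition 5.5. For every $G$, $k$, and $\mathcal D$, with probability at least $1-\delta$, one of the at most two depths returned by Shortlist$(\gamma)$ is a depth $\hat t$ such that $\mathbb G_{\hat t}$ and $\mathbb G_k$ are $\eta$-close.*

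The proof needs a passage from orientations to halfspaces that remains valid for degenerate point sets.

**Proposition 5.5.** *For $\eta\in(0,1)$, there is an integer $\ell\le(2d/\eta)^{O(1)}$ such that the following holds with $\gamma(d,\eta):=\frac18(\ell+1)^{-d}$. Let $n\ge16\ell^2$, and let $Z,W$ be $n\times d$ matrices with $\Delta(Z_C,W_C)\le\gamma(d,\eta)$ for all nonempty $C\subseteq[d]$. Then the classes induced by halfspaces on $Z$ and on $W$ are $\eta$-close.*

*Proof.* See Appendix A. □

*Proof of Theorem 5.4.* Depth $k$ undergoes at most $2^dT$ tests, each on a matrix with i.i.d. rows. Since $2K+1\le8\cdot2^d/\gamma$, Lemma 5.3 and Markov's inequality give

$$\Pr[k\text{ does not survive}]\le2^dT\cdot\frac9{\gamma^2}\cdot2d\,4^d(2K+1)\alpha\le\frac{144\,d\,16^d\,T\alpha}{\gamma^3}.$$

By (3) and (7), this is at most $\delta$ when $c$ is large enough. Condition (7) also ensures $n\ge16\ell^2$.

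If $k$ survives, the algorithm returns a survivor $\hat t$ of the same parity. Each of $k$ and $\hat t$ has passed its tests against the other. Lemma 5.2 with $M=S^{\hat t-k}$ gives $\Delta(Z_C,X^{(\hat t)}_C)\le\gamma$ for all nonempty $C$. Proposition 5.5 completes the proof. □

### 5.3. A Budget Algorithm

The benchmark $\nu^*$ ranges over all depths, including those we discard. Discarding them is safe because convolution cannot appreciably improve on the hidden space.

**Proposition 5.6.** *For $\zeta\in(0,1)$, we have $\Pr[\nu_k>\nu^*+\zeta]\le T\,(2d/\zeta)^{O(d^2)}\,n^{-1/3}$.*

*Proof.* See Appendix B. □

One issue remains. Close classes need not have similar disagreement coefficients, since many small discrepancies can have a large union. We avoid this by learning on a cover. Given a resolution $\epsilon_0\in(0,1/2)$, set

$$s:=e(d+2)(16e/\epsilon_0)^{d+1},\qquad\eta:=\epsilon_0/(8s).$$

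**TwoSpace**$(L,\delta,\epsilon_0)$

1. Set $\mathcal T\leftarrow\text{Shortlist}(\gamma(d,\eta))$. If $\mathcal T$ is empty, return any pair $(t,h)$.
2. For each $t\in\mathcal T$, take an $(\epsilon_0/8)$-cover $\mathbb C_t\subseteq\mathbb G_t$ of size at most $s$ (Lemma 3.2).
3. For each $t\in\mathcal T$, set $g_t\leftarrow\mathrm{ActLearn}(L/4,\delta/2,\mathbb C_t)$.
4. Return a pair $(t,h)$ inducing the labeling $\mathrm{ActLearn}(L/2,\delta/2,\{g_t:t\in\mathcal T\})$.

Lines 3 and 4 are the budget algorithm of Tao et al., applied to at most two classes.

**Theorem 5.7.** *Suppose that $n\ge(T/\delta)^3(2d/\epsilon_0)^{c'd^2}$, where $c'$ is a large absolute constant. For every $G$, $k$, and $\mathcal D$, with probability at least $1-\delta$, the generated input has the following property. For every $\epsilon\in[\epsilon_0,1/2)$ and every budget $L$ at least the value in (2), TwoSpace returns a pair of error at most $\nu^*+\epsilon$ with probability at least $1-\delta$.*

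The bound (2) does not involve $\epsilon_0$. The learner can therefore use the smallest $\epsilon_0$ that $n$ permits, and need not know $\epsilon$.

*Proof.* The assumption on $n$ implies (7) for our $\eta$, with $\delta/2$ in place of $\delta$. By Theorem 5.4 and Proposition 5.6, both of the following hold with probability at least $1-\delta$:

- $\mathbb G_{\hat t}$ and $\mathbb G_k$ are $\eta$-close for some $\hat t\in\mathcal T$;
- $\nu_k\le\nu^*+\epsilon_0/8$.

Fix such an input. Let $g^*$ minimize the error in $\mathbb G_k$, let $g'$ minimize it in $\mathbb C_{\hat t}$, and put $\nu'=\operatorname{er}(g')$. Then

$$\nu^*\le\nu'\le\nu_k+\eta+\epsilon_0/8\le\nu^*+\epsilon/2.$$

Take any $r>\nu'+\epsilon/4$. We have $r\ge\max\{\nu',\nu_k,s\eta\}$ and $4r>\nu^*+\epsilon$. Assign to each $g\in\mathbb C_{\hat t}$ a partner $\tilde g\in\mathbb G_k$ within distance $\eta$. If $\operatorname{dist}(g,g')\le r$, then

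$$\operatorname{dist}(\tilde g,g^*)\le\eta+r+\nu'+\nu_k\le4r.$$

Outside a set of at most $s\eta n$ vertices, every member of $\mathbb C_{\hat t}$ agrees with its partner. The disagreement region of the radius-$r$ ball around $g'$ thus has measure at most $4r\,\theta_k(\nu^*+\epsilon)+s\eta$. It follows that

$$\theta_{\mathbb C_{\hat t}}(\nu'+\epsilon/4)\le5\,\theta_k(\nu^*+\epsilon).$$

By Lemma 3.1, a budget of the form (2) ensures $\operatorname{er}(g_{\hat t})\le\nu^*+3\epsilon/4$ with probability at least $1-\delta/2$. In that event, the class in Line 4 has minimum error at most $\nu^*+3\epsilon/4$, VC dimension at most 1, and disagreement coefficient at most 2. By Lemma 3.1 again, Line 4 adds at most $\epsilon/4$ to the error with probability at least $1-\delta/2$. □

## 6. Hardness of Finding the Depth

### 6.1. Graphs That Hide the Depth Perfectly

We use the classical symplectic construction (see Godsil & Royle, 2001). For $q\ge2$, let $V=\mathbb F_2^{2q}\setminus\{0\}$, so that $n=4^q-1$. Join two vertices when they are orthogonal under a nondegenerate alternating form. Every vertex has a self-loop and degree $(n-1)/2$. Any two distinct vertices have $(n-3)/4$ common neighbors.

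Let $\Pi$ be the orthogonal projection onto the constant vectors. These counts give

$$S\Pi=\Pi,\qquad S^2=\Pi+\rho^2(I-\Pi),\qquad\rho:=\frac{\sqrt{n+1}}{n-1}\in(0,1). \tag{8}$$

In particular, $S$ is invertible.

Set $d=1$. The oracle draws $k$ uniformly from $[T]$, sets $\sigma=\rho^{k-1}$, and draws $\mu\sim N(0,(1-\sigma^2)/n)$. It then uses $N(\mu,\sigma^2)$ as the feature distribution.

**Proposition 6.1.** *The released vector $X$ has law $N(0,I)$ and is independent of $k$.*

*Proof.* Given only $k$, the vector $Z$ is a centered Gaussian with covariance $\sigma^2I+(1-\sigma^2)\Pi=S^{2(k-1)}$. Hence $S^{-(k-1)}Z\sim N(0,I)$. □

A guarantee that holds for every $(k,\mathcal D)$ also holds on average over this oracle. It therefore suffices to prove lower bounds against it.

### 6.2. Limits of Theorems 5.4 and 5.7

**Theorem 6.2.** *Let $T=2$ and $d=1$. For every label-free rule that selects one depth on the graphs above, there are $k$ and $\mathcal D$ with $\nu^*=0$ such that, with probability at least $1/2-o(1)$, every halfspace at the selected depth has error at least $1/2-o(1)$ as $n\to\infty$.*

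*Proof.* Write $Z=\mu\mathbf 1+\sigma z$ with $z\sim N(0,I)$, and let $Y_u=\operatorname{sgn}z_u$. Then $\nu_k=0$. By Proposition 6.1, the rule selects the other depth with probability $1/2$.

Let $Q:=\Pi+(S-\Pi)/\rho$. By (8), $Q$ is symmetric, $Q^2=I$, and $S^{\pm1}=\Pi+\rho^{\pm1}(Q-\Pi)$. The features at the other depth are thus a positive multiple of $Qz$ plus a constant vector.

Every entry of $Q$ is $O(n^{-1/2})$. Hence, uniformly over $u\ne v$, the Gaussian vector $(z_u,(Qz)_u,z_v,(Qz)_v)$ has covariance $I+O(n^{-1/2})$. By Chebyshev's inequality, the empirical distribution function of the points $(z_u,(Qz)_u)$ converges pointwise in probability to that of two independent standard Gaussians. The limit is continuous, so the convergence is uniform. With probability $1-o(1)$, all thresholds on $Qz$ therefore have error $1/2\pm o(1)$. □

**Theorem 6.3.** *Let $T$ be sufficiently large and $n=4^q-1\ge T^2$. There is a class $\mathbb H=\{h\}$ for which the following holds on the graph above. Any algorithm that attains error at most $1/(2T)$ with probability at least $1/2$, for every $k$ and every $\mathcal D$ labeled by $h$, needs a budget of $\Omega(T/\log n)$.*

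Here $\nu^*=0$ and $\theta_k\equiv1$, and a learner who is told $k$ needs no labels at all.

*Proof.* By (8), each row of $S^{t-1}$ has squared norm $1/n+\rho^{2(t-1)}(1-1/n)$, which determines $t$. Rows of the same power are distinct by invertibility. The $nT$ numbers $X_u^{(t)}$ are therefore almost surely distinct.

Cut the line into intervals so short that these numbers fall into different intervals with probability at least $0.99$. Independently on each interval, let $h=1$ with probability $1/T$, and $h=-1$ otherwise. When the intervals separate the numbers, the sets $V_t:=\{u:h(X_u^{(t)})=1\}$ are independent random subsets of density $1/T$.

Put $\kappa=\lceil2\log_2n\rceil$. Call $(X,h)$ *good* if

1. $|V_t\triangle V_{t'}|>n/(2T)$ for all $t\ne t'$, and
2. every vertex lies in fewer than $\kappa$ of the sets $V_t$.

Given separation, condition 1 fails with probability at most $T^2e^{-T/8}$ by the Chernoff bound. Condition 2 fails with probability at most $n/\kappa!\le2/n$. We can thus fix $h$ so that $(X,h)$ is good with probability at least $0.9$.

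Condition on a good $X$ and on the algorithm's coins. The depth $k$ is still uniform, the positive vertices form $V_k$, and $(k,h)$ is the only acceptable output. Consider the run in which all $L$ answers are $-1$. Its requests meet at most $L\kappa$ of the sets $V_t$. For every other value of $k$, the algorithm follows this run and gives the same output. Its overall success probability is at most $0.1+(L\kappa+1)/T$, which forces $L=\Omega(T/\log n)$. □

**Remark 6.4.** For halfspaces, it is the stochastic assumption that removes $T$. Take $T$ disjoint cycles with self-loops, each of length $\ell=6T+1$. Then $S$ is invertible because $3\nmid\ell$. On cycle $j$, use the feature $a_j\cos(2\pi ju/\ell)$. This is an eigenvector with eigenvalue $\mu_j=(1+2\cos(2\pi j/\ell))/3>0$.

The slopes $\ln\mu_j$ are distinct. We can therefore choose $a_j>0$ so that each line $\ln a_j+(t-1)\ln\mu_j$ is strictly highest at its own $t\in[T]$. Thresholds at different depths then cut out $T$ disjoint nonempty sets. If a random one of them is the positive class, error below $1/(T\ell)$ costs $\Omega(T)$ labels, by the last step of the preceding proof. Replicating the input makes $n$ arbitrarily large.

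## 7. Extensions and Limitations

**Positive Definite Convolutions.** Parity entered only to make $S^{t'-t}$ positive definite. Suppose that the model uses a positive definite matrix in place of $S$, such as the lazy convolution $(I+S)/2$. All depths can then be compared, and one survivor suffices. Running the verifiable algorithm of Lemma 3.1 on its cover achieves (2), by the proof of Theorem 5.7. Tao et al. proved that no verifiable algorithm achieves even (1) on arbitrary inputs. On stochastic inputs with a positive definite convolution, both algorithm types achieve (2).

For the original $S$, a verifiable algorithm can restrict its attention to two spaces. We do not know whether its cost can be made to depend on $\theta_k$ alone.

**Several Clusters.** Suppose that $V$ is split into known clusters, each with its own distribution. If frames are drawn inside one cluster, Lemma 5.3 uses only exchanges inside that cluster. Requiring survival in every cluster then gives Theorem 5.4 on each sufficiently large cluster, with a common $\hat t$. The approximating halfspace may differ between clusters.

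**The Size of the Graph.** Our requirement on $n$ is polynomial for fixed $d$, but exponential in $d^2\log d$. Axis-parallel thresholds need only the tests with $|C|=1$, so $n\ge(dT/\delta)^3(2/\eta)^{O(1)}$ suffices for them. A decision tree on $Z$ with $b$ splits is then reproduced at depth $\hat t$ up to distance $b\eta$. Whether general halfspaces can be handled with $n$ polynomial in $d$ and $\log T$ remains open.

## References

Balcan, M., Hanneke, S., and Vaughan, J. W. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

Chatterjee, S. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

Commenges, D. Transformations which preserve exchangeability and application to permutation tests. *Journal of Nonparametric Statistics*, 15, 2003.

Debarsy, N., Jin, F., and Lee, L. Large sample properties of the matrix exponential spatial specification with an application to FDI. *Journal of Econometrics*, 188, 2015.

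Debarsy, N., Verardi, V., and Vermandele, C. Semiparametrically highly efficient estimation of spatial autoregressive models. LEM working paper 2024-04, 2024.

Devroye, L. and Wagner, T. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25, 1979.

Donoho, D. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, 1981.

Godsil, C. and Royle, G. *Algebraic Graph Theory*. Springer, 2001.

Hanneke, S. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7, 2014.

Hanneke, S. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

Haussler, D. and Welzl, E. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

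Kane, D. M. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23, 2014. arXiv:1210.1283.

Lee, L. Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72, 2004.

LeSage, J. P. and Pace, R. K. A matrix exponential spatial specification. *Journal of Econometrics*, 140, 2007.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.

Pólya, G. and Szegő, G. *Problems and Theorems in Analysis II*. Springer, 1976.

Rockafellar, R. T. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

Tao, Y., Wu, H., and Deng, S. Cross-space active learning on graph convolutional networks. In *ICML*, 2022.

## Appendix

### A. Proof of Proposition 5.5

Put $\beta=\eta^2/4$. For $w,w'\in\mathbb R^d$, define

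$$E_{w,w'}:=\{(u,v)\in V^2:\ \langle w,Z_u-Z_v\rangle>0,\ \langle w',W_u-W_v\rangle\le0\}.$$

These sets are induced by intersections of two halfspaces in $\mathbb R^{2d}$, so their VC dimension is $O(d)$. Let $\ell$ be the sample size in Lemma 3.2(1) for this dimension bound and $\beta$. Draw $\ell$ independent uniform pairs $(u_i,v_i)$. Let $P$ and $P'$ be the $\ell\times d$ matrices with rows $Z_{u_i}-Z_{v_i}$ and $W_{u_i}-W_{v_i}$, respectively.

The $2\ell$ endpoints are distinct except with probability $2\ell^2/n\le1/8$. Conditional on distinctness, any $m$ of the pairs form a uniform frame. Each matrix has at most $(\ell+1)^d$ square minors, so some corresponding minors differ in sign with conditional probability at most $1/8$. We can thus fix a sample such that

- it meets every $E_{w,w'}$ of size greater than $\beta n^2$, and
- all corresponding minors of $P$ and $P'$ have equal signs.

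The two matrices then have the same rank and the same column bases, and their vectors $q^I$ have the same sign patterns. By Lemma 3.5, for every $w$ there is a $w'$ with $\operatorname{sgn}(Pw)=\operatorname{sgn}(P'w')$. (If $Pw=0$, take $w'=0$.) The sample misses $E_{w,w'}$, so $|E_{w,w'}|\le\beta n^2$.

Now consider a halfspace with positive set $V^+=\{u:\langle w,Z_u\rangle\ge b\}$. If $|V^+|\le\eta n/2$, the constant labeling $-1$ is close enough. Otherwise, put $y_u=\langle w',W_u\rangle$. Let $b'$ be the smallest number such that more than $\eta n/2$ vertices of $V^+$ have $y_u\le b'$.

At most $\eta n/2$ vertices of $V^+$ have $y_u<b'$. Moreover, $(u,v)\in E_{w,w'}$ whenever $u\in V^+$, $v\notin V^+$, and $y_u\le b'\le y_v$. Hence at most $\beta n^2/(\eta n/2)=\eta n/2$ vertices outside $V^+$ have $y_v\ge b'$. The halfspace $(w',b')$ on $W$ is therefore within distance $\eta$ of $(w,b)$ on $Z$. The other direction is symmetric. □

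### B. Proof of Proposition 5.6

Let $\nu:=\inf_{h\in\mathbb H}\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. Apply Chebyshev's inequality to a halfspace whose risk is within $\zeta/6$ of $\nu$. This gives $\nu_k\le\nu+\zeta/3$ except with probability $9/(n\zeta^2)$. It remains to show, for each fixed $t$, that

$$\Pr[\nu_t<\nu-2\zeta/3]\le(2d/\zeta)^{O(d^2)}n^{-1/3}. \tag{9}$$

Let $H:=[\mathbf 1,\ S^{t-k}Z]$. Every minor of $H$ has degree at most $d$ in $Z$. Changing one row $Z_u$ adds to $H$ a rank-one matrix with fixed column factor $S^{t-k}e_u$. By the matrix determinant lemma, every minor is thus *affine* in $Z_u$.

**Reduction to finitely many rules.** Fix a sequence $\Omega$ of $\ell$ vertices. A *rule* consists of a nonempty set $C$ of columns of $H$ and at most $d+1$ pairs $(a_i,I_i)$. Here $a_i=\pm1$, and $I_i$ is a sequence of $|C|-1$ vertices from $\Omega$. The rule labels $u$ positive exactly when

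$$p_u(Z):=\sum_ia_i\det H[(u,I_i),C]\ \ge\ 0.$$

There are at most $2^{d+1}(2\ell^d+1)^{d+1}$ rules. Expansion along the first row shows that each rule yields a member of $\mathbb G_t$.

Conversely, every $g\in\mathbb G_t$ is the sign vector of some $Hw$ without zero entries, as we may lower its threshold slightly. Apply Lemma 3.5 to the rows of $H$ in $\Omega$, and replace all the positive coefficients by 1. By conformity, the signs do not change. Thus some rule agrees with $g$ on $\Omega$.

Draw $\Omega$ uniformly and independently of the input, with $\ell=(2d/\zeta)^{O(1)}$. Symmetric differences of halfspaces have VC dimension $O(d)$. By Lemma 3.2(1), for every input, with probability at least $1/2$ each $g\in\mathbb G_t$ is within $\zeta/3$ of a rule. Consequently,

$$\Pr[\nu_t<\nu-2\zeta/3]\le2\max_\Omega\Pr[\text{some rule has error below }\nu-\zeta/3]. \tag{10}$$

**The error of one rule.** Fix $\Omega$ and a rule. Let $l_u$ indicate a mistake at $u$, and let $\mathbb E_u$ denote expectation over $(Z_u,Y_u)$ alone. Since $p_u$ is affine in $Z_u$, we have $\mathbb E_ul_u\ge\nu$. Put $x_u:=l_u-\mathbb E_ul_u\in[-1,1]$.

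For $v\ne u$, let a superscript $v$ denote the value after $(Z_v,Y_v)$ is replaced by an independent copy. Then $\mathbb E[x_u^vx_v]=0$, because $\mathbb E_vx_v=0$ and $x_u^v$ does not involve $(Z_v,Y_v)$. Hence

$$\mathbb E[x_ux_v]\le\mathbb E|x_u-x_u^v|\le2\Pr[l_u\ne l_u^v].$$

Generate $Z$ from two independent copies, with a uniform bit $\xi_v$ selecting the source of row $v$. Given both copies, $p_u$ has degree at most $d$ in $\xi$. The definition of $\alpha$, applied to $-p_u$, gives $\sum_{v\ne u}\Pr[l_u\ne l_u^v]\le n\alpha$. Therefore

$$\mathbb E\Big(\frac1n\sum_ux_u\Big)^2\le\frac1n+2\alpha.$$

The rule thus has error below $\nu-\zeta/3$ with probability at most $9(1/n+2\alpha)/\zeta^2$. A union bound over the rules in (10), together with (3), proves (9). □
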